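# RESTRICTED CAUSAL GRAPH PROCESSES: LIMITS OF FILTER ESTIMATION ON AN UNKNOWN GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The filter coefficients of a restricted causal graph process are to be estimated from $T$ time samples on $N$ nodes when the graph is unknown. The process is assumed to have fixed order, a fixed small-gain stability margin, isotropic Gaussian noise of unknown variance, and an adjacency matrix separated from the multiples of the identity by a small constant. For undirected graphs, and more generally for normal adjacency matrices, the minimax squared error is shown to be of order $1/T^2+1/(NT)$. No sparsity is needed, and the estimator attaining this rate never estimates the graph. For directed graphs of degree at most $n$, random graph models are constructed on which every estimator makes a constant error whenever $T\le nN^{-\varepsilon}$, for any fixed $\varepsilon>0$. Up to a factor $N^{\varepsilon}\log N$, this matches the sample size that suffices for estimating the graph first.

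***Index Terms*—** Graph Signal Processing, Causal Graph Process, Time Series, Minimax Lower Bound, Moment Matching

## 1. INTRODUCTION

A model of interacting agents has to say who influences whom, and how that influence is spread over time. In the restricted causal graph process (rCGP) of Mei and Moura [1], an adjacency matrix $\mathbf A$ answers the first question and a short vector $\mathbf c$ of filter coefficients answers the second. Their algorithm estimates $\mathbf A$ and then fits $\mathbf c$, and its guarantee requires more time samples than the graph has edges. Yet all $N$ agents share the same filter, so a short record of a large network might already determine it.

In this paper, we determine how far the sample size requirement can be lowered for the filter, for stable processes of fixed order with isotropic Gaussian noise and a graph not close to a multiple of the identity. For undirected graphs the requirement can be removed. The optimal error is of order $1/T$ for all $T\le N$, however dense the graph is, and of order $1/\sqrt{NT}$ for $T\ge N$. For directed graphs the requirement cannot be lowered much below the degree. This holds even when the noise variance is known and only one scalar coefficient is sought.

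Section 2 recalls the model and related results. Section 3 gives the estimator. Section 4 states the theorems and proves the upper bounds. Section 5 constructs the random graph models behind the lower bounds, and section 6 concludes.

## 2. RELATION TO PRIOR WORK

### 2.1. Restricted Causal Graph Processes

In the reduced parameterization of [1], an rCGP of order $M\ge2$ is

$$\mathbf x[k]=\mathbf w[k]+\mathbf A\mathbf x[k-1]+\sum_{i=2}^M(c_{i0}\mathbf I+c_{i1}\mathbf A)\mathbf x[k-i],\tag{1}$$

where $\mathbf A\in\mathbb R^{N\times N}$ may have signed weights and self-loops. The vector $\mathbf c$ collects the $c_{ij}$ with $i\ge2$. With $z$ denoting the unit delay, (1) reads $(a(z)\mathbf I-b(z)\mathbf A)\mathbf x=\mathbf w$, where

$$a(z)=1-\sum_{i\ge2}c_{i0}z^i,\qquad b(z)=z+\sum_{i\ge2}c_{i1}z^i.$$

We observe $\mathbf x[0],\dots,\mathbf x[T-1]$.

Theorem 1 of [1] bounds the excess prediction risk by a graph term plus a filter term, the latter of order at best $(NT)^{-1/2}$. It relies on [3] and on assumption (A6) of [1], namely $T-M\gtrsim s_N\log(MN)$, where $s_N$ is the number of edges. The journal version [2] treats higher-degree filters and also estimates the graph first. Other work fits filters on a known graph [4].

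### 2.2. Inference Without the Coefficient Matrices

On an undirected graph, the lag matrices of (1) share an eigenbasis. Processes with this property were studied by Liu, Aue and Paul [5]. The closest result to our Theorem 1 is that of Namdari, Aue and Paul [6]. They consistently estimate the joint eigenvalue distribution of the coefficient matrices when it lies on a known finite grid and $N/T$ converges to a positive constant. We allow arbitrary eigenvalues and arbitrary $N/T$, and obtain the minimax rate for $\mathbf c$.

Estimating traces of covariance powers from inner products of samples is a known device [7, 8]. The closest result to our Theorem 2 is that of Kong and Valiant [9], who show that estimating the noise variance in dense regression with independent samples needs nearly linear sample size as the accuracy increases. We follow the usual strategy of matching moments under two priors. Here the moments are traces of noncommuting autocovariances at all lags, and both priors must obey (1) exactly.

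## 3. ESTIMATING THE FILTER

### 3.1. Eliminating the Graph

Let $\Gamma_t=\mathbb E[\mathbf x[k]\mathbf x[k-t]^\top]$, and let the noise covariance be $\sigma^2\mathbf I$. For real polynomials $f,g$, put $\langle f,g\rangle=\sum_{i,j}f_ig_j\Gamma_{j-i}$. The Yule–Walker equations are

$$\langle a,g\rangle=\mathbf A\langle b,g\rangle+\sigma^2g(0)\mathbf I.$$

If $\mathbf A$ is normal, all these matrices commute, so $\mathbf A$ can be eliminated by cross-multiplication. For a candidate $(\mathbf c',\sigma'^2)$ with polynomials $a',b'$, and for $f(0)=0$, define

$$D(f,g)=\frac1N\operatorname{tr}\big[\langle a',f\rangle\langle b',g\rangle-\langle a',g\rangle\langle b',f\rangle+\sigma'^2g(0)\langle b',f\rangle\big].\tag{2}$$

For normal $\mathbf A$ this vanishes at the true parameters. When $f,g$ have degree at most $M$, it depends on the process only through the scalars

$$\mu_t=\tfrac1N\operatorname{tr}\Gamma_t,\qquad \mu_{s,t}=\tfrac1N\operatorname{tr}(\Gamma_s\Gamma_t),\qquad |s|,|t|\le M.$$

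### 3.2. Formulation and Algorithm

Let $T\ge32M$ and $m=\lfloor T/8\rfloor$. For $j=0,1,2,3$, let $X_j^{s}$ be the $N\times m$ matrix with columns $\mathbf x[k-s]$, where $M+2jm\le k<M+(2j+1)m$.

1. Form the differenced Gram matrices $Z^{s,t}=(X_0^s)^\top X_1^t-(X_2^s)^\top X_3^t$.
2. With $(\cdot,\cdot)_F$ the Frobenius inner product, set
$$\widehat\mu_t=\frac{(X_0^0,X_0^t)_F}{Nm},\qquad\widehat\mu_{s,t}=\frac{(Z^{0,0},Z^{s,-t})_F}{2Nm^2}.$$
3. Substitute these in (2) to obtain $\widehat D$, and solve
$$(\widehat{\mathbf c},\widehat\sigma^2)=\operatorname*{argmin}_{\|\mathbf c'\|_1\le\rho,\ \sigma_\ell\le\sigma'^2\le\sigma_u}\ \max_{1\le i\le M,\ 0\le j\le M}|\widehat D(z^i,z^j)|.\tag{3}$$

For fixed $M$, the first two steps cost $O(NT^2)$ operations. The last involves $2M-1$ variables, whatever the size of the graph.

## 4. PERFORMANCE GUARANTEES

### 4.1. Assumptions

**(B1)** The process (1) is stationary, with i.i.d. noise $\mathbf w[k]\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. The variance $\sigma^2\in[\sigma_\ell,\sigma_u]$ is unknown, where $0<\sigma_\ell<\sigma_u$.

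**(B2)** $\|\mathbf A\|\le L$ and $\|\mathbf c\|_1\le\rho$, where $L,\rho>0$ and $Q=(1+L)(1+\rho)<2$.

**(B3)** $\frac1N\|\mathbf A-\lambda_0\mathbf I\|_F^2\ge v^2>0$, where $\lambda_0=\frac1N\operatorname{tr}\mathbf A$.

Assumption (B2) is the stability part of (A5) in [1]. Assumption (B3) quantifies the requirement in [1] that the first lag matrix not be a multiple of $\mathbf I$. Constants $C$ and the $O(\cdot)$ notation may depend on $M,L,\rho,v,\sigma_\ell,\sigma_u$, but never on $N$ or $T$.

The norms of the lag matrices sum to at most $Q-1<1$. Hence the spectral density $\sum_t\Gamma_tz^t$, $|z|=1$, has eigenvalues in $[\sigma^2/Q^2,\ \sigma^2/(2-Q)^2]$. So does the covariance of the stacked record. The Yule–Walker recursion then gives $\|\Gamma_t\|\le C(Q-1)^{|t|/M}$.

By these bounds and (B3), our loss $\|\widehat{\mathbf c}-\mathbf c\|_2^2$ is within constant factors of the per-node excess prediction risk of [1] for the pair $(\mathbf A,\widehat{\mathbf c})$. It measures the risk due to the filter alone. Forecasting itself still requires the graph.

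### 4.2. Theoretical Performance

**Theorem 1 (Undirected and normal graphs).** *Under (B1)–(B3), if $\mathbf A$ is normal and $T\ge32M$, the estimator (3) satisfies*

$$\mathbb E\|\widehat{\mathbf c}-\mathbf c\|_2^2+\mathbb E(\widehat\sigma^2-\sigma^2)^2\le C\Big(\frac1{T^2}+\frac1{NT}\Big).$$

*Conversely, let $v\le L/1000$, $N\ge2$ and $T\ge1$. For every estimator there is a process satisfying (B1)–(B3), with symmetric $\mathbf A$, for which*

$$\mathbb E\|\widehat{\mathbf c}-\mathbf c\|_2^2\ge\frac1C\Big(\frac1{T^2}+\frac1{NT}\Big).$$

For $T<32M$, the estimate $\mathbf 0$ attains the rate. Our proof of the $1/T^2$ lower bound uses the fact that $\sigma^2$ is unknown.

**Theorem 2 (Directed graphs).** *Let $v\le L/1000$ and $0<\varepsilon<1$. There is $\delta=\delta(\varepsilon,L,\rho)\in(0,\rho]$ with the following property. Let $N\to\infty$, with $n\le N$ and $1\le T\le nN^{-\varepsilon}$. There are distributions $\Pi_0,\Pi_1$ on matrices satisfying (B2)–(B3), whose weakly connected components have at most $n$ nodes, such that the length-$T$ records of*

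$$\begin{aligned}\mathbf x[k]&=\mathbf A\mathbf x[k-1]+\mathbf w[k],&&\mathbf A\sim\Pi_0,\\ \mathbf x[k]&=\mathbf A\mathbf x[k-1]+\delta\mathbf A\mathbf x[k-2]+\mathbf w[k],&&\mathbf A\sim\Pi_1,\end{aligned}$$

*have total variation distance $o(1)$. Both processes are stationary and have the same known noise variance. Consequently, every estimator of $c_{21}$ errs by at least $\delta/2$ with probability at least $1/2-o(1)$ on some process satisfying (B1)–(B3).*

These graphs have $s_N\le Nn$ edges. Thus (A6) cannot be weakened to $T\gtrsim N^{-\varepsilon}s_N/N$, even if only $\mathbf c$ is wanted. The following standard bound shows that Theorem 2 is nearly tight.

**Proposition 1.** *Under (B1)–(B3), suppose all in-degrees are at most $n$, where $1\le n\le N$, and $T\ge Cn\log(eN/n)$. Then some estimator has $\|\widehat{\mathbf c}-\mathbf c\|_2^2\le Cn\log(eN/n)/T$ with probability at least $1-e^{-n}$.*

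### 4.3. Proofs of the Upper Bounds

**Lemma 1.** *Under (B1)–(B2), each $\widehat\mu_t$ and $\widehat\mu_{s,t}$ has mean squared error at most $C(T^{-2}+(NT)^{-1})$.*

*Proof.* The statistic $\widehat\mu_t$ is an unbiased Gaussian quadratic form with variance $O(1/(NT))$.

By stationarity, $\mathbb EZ^{s,t}=0$. By Isserlis' formula, the product of corresponding entries of $Z^{0,0}$ and $Z^{s,-t}$ has mean $2\operatorname{tr}(\Gamma_s\Gamma_t)$ plus six other terms. Each of these is the inner product of two autocovariances at lags of size at least $m/2$. The bias of $\widehat\mu_{s,t}$ is therefore $O((Q-1)^{m/M})=O(1/T)$.

Let $X$ be the $N\times T$ record. Its covariance has bounded norm, so a net argument gives $\mathbb E\|X\|^4\le C(N+T)^2$. Each entry of a matrix $Z^{s,t}$ is a centered Gaussian quadratic form of variance $O(N)$, so $\mathbb E\|Z^{s,t}\|_F^4\le CN^2m^4$.

The gradient of $(Z^{0,0},Z^{s,-t})_F$ with respect to $X$ is a sum of eight terms. Each is a submatrix of $X$ multiplied by one of the two $Z$ matrices or its transpose. The Gaussian Poincaré and Cauchy–Schwarz inequalities give

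$$\operatorname{Var}\widehat\mu_{s,t}\le C\,\frac{(N+T)Nm^2}{N^2m^4}\le C\Big(\frac1{T^2}+\frac1{NT}\Big).\qquad\square$$

The next lemma shows that the nonlinear equations $D=0$ have no spurious feasible solution and are stable under perturbation.

**Lemma 2.** *Assume (B1)–(B3) and let $\mathbf A$ be normal. For every candidate feasible in (3),*

$$\|\mathbf c'-\mathbf c\|_2+|\sigma'^2-\sigma^2|\le C\eta,\qquad \eta:=\max_{1\le i\le M,\ 0\le j\le M}|D(z^i,z^j)|.$$

*Proof.* Fix an eigenvalue $\lambda$ of $\mathbf A$ and put $h=a-\lambda b$. In this proof, $\langle f,g\rangle$ denotes the corresponding eigenvalue of the matrix defined in section 3.1. It is the inner product $\sigma^2\int f\bar g\,|h|^{-2}$, taken over the unit circle with normalized measure, and we extend it to complex polynomials. Write $\mathbb E_\lambda$ for the average over eigenvalues. Since $h(0)=1$ and $h$ has no zero in the closed disc,

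$$\langle f,h\rangle=\sigma^2f(0).\tag{4}$$

Put $\alpha=a'-a$, $\beta=b'-b$, $\phi=\alpha-\lambda\beta$ and $\Delta_\sigma=\sigma'^2-\sigma^2$. Define

$$B(f,g)=\langle\phi,f\rangle\langle b',g\rangle-\langle\phi,g\rangle\langle b',f\rangle.$$

This form is antisymmetric and conjugate-linear in each argument, and $B(f,h)=0$ by (4). Substituting $a'=\lambda b'+h+\phi$ in (2) gives

$$D(f,g)=\mathbb E_\lambda B(f,g)+\Delta_\sigma\, g(0)\,\mathbb E_\lambda\langle b',f\rangle.\tag{5}$$

*Step 1: an identity.* Let $\tilde a=(a+a')/2$ and $\tilde b=(b+b')/2$, so that $\tilde a=\lambda\tilde b+h+\phi/2$. Then

$$B(\alpha,\tilde b)-B(\beta,\tilde a)=B(\phi,\tilde b)+\tfrac12B(\phi,\beta)=B(\phi,b'),$$

and $B(b',a')=-B(\phi,b')$. With $J=\mathbb E_\lambda B(\phi,b')$, equation (5) yields

$$\begin{aligned}D_1&:=D(\alpha,\tilde b)-D(\beta,\tilde a)=J-\Delta_\sigma\mathbb E_\lambda\langle b',\beta\rangle,\\ D_2&:=D(b',a')=-J+\Delta_\sigma\mathbb E_\lambda\langle b',b'\rangle.\end{aligned}\tag{6}$$

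We have $|D_1|\le C\eta\|\mathbf c'-\mathbf c\|_2$ and $|D_2|\le C\eta$. Eliminating $\Delta_\sigma$,

$$J\,\mathbb E_\lambda\langle b',b\rangle=D_1\mathbb E_\lambda\langle b',b'\rangle+D_2\mathbb E_\lambda\langle b',\beta\rangle\le C\eta\|\mathbf c'-\mathbf c\|_2.\tag{7}$$

*Step 2: a lower bound on $J$.* The quantity $B(\phi,b')$ is a Gram determinant. It equals $\langle\phi,\phi\rangle$ times the squared distance from $b'$ to the span of $\phi$.

Since $z^2$ divides $\phi$, each polynomial $(b'-t\phi)/z$ has constant term $1$. By (4) and Cauchy–Schwarz, its squared norm is at least $\sigma^2$. Writing $\|\cdot\|_2$ for the norm of a coefficient vector, we obtain

$$J\ge\frac{\sigma^4}{Q^2}\,\mathbb E_\lambda\|\alpha-\lambda\beta\|_2^2\ge\frac{\sigma^4}{Q^2}\big(\|\alpha-\lambda_0\beta\|_2^2+v^2\|\beta\|_2^2\big)\ge\frac{\|\mathbf c'-\mathbf c\|_2^2}{C}.\tag{8}$$

*Step 3: a lower bound on $\operatorname{Re}\langle b',b\rangle$.* Let $s=\sum_{i\ge2}|c_{i1}|$, and let $\kappa$ be the $\ell_1$ norm of the coefficients of $h-1$. By (B2), $\kappa+s\le Q-1<1$.

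Put $\gamma=\langle1,1\rangle\ge\sigma^2$ and $[f,g]=\operatorname{Re}\langle f,g\rangle/\gamma$. Monomials are unit vectors for this real inner product. The Yule–Walker recursion gives $|[z^i,z^j]|\le\kappa$ for $i\ne j$.

We claim that

$$[z+\epsilon z^i,\ z+tz^j]\ge0\qquad\text{for }i,j\ge2,\ \epsilon=\pm1,\ |t|\le s.$$

Put $\omega=\epsilon[z,z^i]\ge-\kappa$. If $i=j$, the expression equals $(1+\omega)(1+\epsilon t)\ge0$. Otherwise it is at least

$$1+\omega-s\min\{\sqrt{2(1+\omega)},\ 2\kappa\}.$$

If $s\le1/2$, this is nonnegative because $1+\omega\ge s\ge2s^2$. If $s>1/2$, then $2\kappa<1$, and it is at least $1-\kappa-s>0$. This proves the claim.

The polynomial $b$ is a convex combination of such polynomials $z+tz^j$. Hence $|[z^i,b]|\le[z,b]$ for all $i\ge2$, and

$$[b',b]\ge(1-\rho)[z,b]\ge(1-\rho)(1-s\kappa)\ge\tfrac34(1-\rho).$$

The average $\mathbb E_\lambda\langle b',b\rangle$ is real, being the normalized trace of a real matrix. It is therefore at least $\frac34(1-\rho)\sigma^2$.

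Now (7) and (8) give $\|\mathbf c'-\mathbf c\|_2\le C\eta$ and $J\le C\eta$. The second line of (6) then gives $|\Delta_\sigma|\le C\eta$. $\square$

*Proof of the upper bound in Theorem 1.* Let $e$ be the largest error among the estimated moments. Uniformly over candidates, $|\widehat D(z^i,z^j)-D(z^i,z^j)|\le Ce$. The true parameters have $D=0$, so the minimizer of (3) has $\eta\le Ce$. Apply Lemmas 1 and 2. $\square$

*Proof of Proposition 1.* Put $\eta^2=Cn\log(eN/n)/T$, which we may assume is small. Consider the sample covariance of $(\mathbf x[k],\dots,\mathbf x[k-M])$. By the Hanson–Wright inequality and a union bound over nets of sparse vectors, as in [3], the following holds with probability at least $1-e^{-n}$: every principal submatrix of size at most $2M(n+1)+1$ is within $\eta$ of its expectation in operator norm.

Regress each node on its best subset of at most $M(n+1)$ lagged variables. The covariance is well conditioned, so the basic inequality for least squares bounds the $\ell_2$ error of each row by $C\eta$. The estimated lag matrices $\widehat P_i$ thus have Frobenius error at most $C\eta\sqrt N$.

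Finally, regress $\widehat P_i$ on $\mathbf I$ and $\widehat P_1$. By (B3) this regression is well conditioned, and it returns $(c_{i0},c_{i1})$ with error at most $C\eta$. $\square$

## 5. HARD RANDOM GRAPH MODELS

Throughout this section we scale so that $\sigma_\ell=1$, and put $R=L/100$. Thus $R\le1/100$ and $v\le R/10$.

### 5.1. Hiding a Small System by a Rotation

Let $\Delta$ be a real symmetric $T\times T$ array of $d\times d$ blocks with $\|\Delta\|\le1/3$. Take a centered Gaussian $N'\times T$ matrix whose first $d$ rows have joint covariance $\mathbf I+\Delta$, and whose other rows are independent standard Gaussian. Let $P_\Delta$ be its law after left multiplication by an independent Haar orthogonal matrix.

**Lemma 3.** *Let $dT\le N'$ and $q\ge1$. There is a function $\Psi(\Delta,\Delta')$, holomorphic near the pairs of complex matrices of norm at most $1/3$ and bounded on them by $C_{d,q}(T/N')^{q+1}$, with the following property. If a finite signed measure $\nu$ annihilates the constants and all products of traces of words in the blocks of $\Delta$ of total length at most $q$, then*

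$$\Big\|\int P_\Delta\,d\nu\Big\|_{L^1}^2\le\iint\Psi(\Delta,\Delta')\,d\nu\,d\nu.$$

*Proof.* Take densities relative to the standard Gaussian law, and bound the $L^1$ norm by the $L^2$ norm. A Gaussian integral shows that the densities of $P_\Delta$ and $P_{\Delta'}$ have inner product

$$\mathbb E\det\big(\mathbf I-\Delta(\mathbf I_T\otimes V)\Delta'(\mathbf I_T\otimes V)^\top\big)^{-1/2}=\sum_{j\ge0}\Phi_j(\Delta,\Delta').$$

Here $V$ is the $d\times d$ corner of a Haar matrix in $O(N')$, and $\Phi_j$ is homogeneous of degree $j$ in each argument.

Each $\Phi_j$ is invariant under simultaneous orthogonal conjugation of the blocks of $\Delta$. Every polynomial with this invariance is a polynomial in traces of words in the blocks and their transposes [10]. The transposes are themselves blocks of $\Delta$. So the terms with $j\le q$ integrate to zero, and we take $\Psi=\sum_{j>q}\Phi_j$.

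Write $(x)_j$ for the rising factorial. For a $dT\times dT$ complex matrix $Y$, the coefficient of $t^j$ in $\det(\mathbf I-tY)^{-1/2}$ has modulus at most $\|Y\|^j(dT/2)_j/j!$.

For a unit vector $u$, the variable $\|Vu\|^2$ has a beta distribution with $j$th moment $(d/2)_j/(N'/2)_j$. A $1/2$-net of at most $5^d$ points therefore gives $\mathbb E\|V\|^{2j}\le5^d4^j(d/2)_j/(N'/2)_j$. Hence

$$|\Phi_j|\le5^d\Big(\frac49\Big)^j\frac{(d/2)_j}{j!}\cdot\frac{(dT/2)_j}{(N'/2)_j}.$$

For $j>q$, the last ratio is at most $((d+2q)T/N')^{q+1}$, because $dT\le N'$. The remaining factors have a finite sum over $j$. $\square$

We apply the lemma inside larger systems. Append further independent rows and rotate everything by a new Haar matrix. This cannot increase the $L^1$ distance, and the new rotation absorbs the first one.

### 5.2. Undirected Graphs

*Proof of the lower bound in Theorem 1.* Fix $N$ signs $\pm$, split as evenly as possible. We use Le Cam's inequality [11]: if two priors have fixed values of $\mathbf c$ at distance $\delta$, and their records are within total variation $1/2$, then every estimator has worst-case squared error at least $\delta^2/16$.

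*The case $T>N/6$.* Take $\mathbf A=\operatorname{diag}(\pm R)$ and $\sigma^2=1$. Compare $\mathbf c=\mathbf 0$ with the filter whose only nonzero coefficient is $c_{20}=\delta$. The two record covariances are well conditioned and differ by $O(\delta)$ in norm, so the Kullback–Leibler divergence is $O(NT\delta^2)$. Take $\delta$ to be a small multiple of $(NT)^{-1/2}$. This suffices, since $T^{-2}\le6/(NT)$.

*The case $T\le N/6$.* Let $0<\delta\le\min\{\rho,\sigma_u-1,R^2/2\}$ and $\xi=\delta/(R^2+\delta)$. Clearing denominators shows that, for $|z|=1$,

$$\frac{1+\delta}{|1-(R-\delta/R)z-\delta z^2|^2}=\frac{1-\xi}{|1-Rz|^2}+\frac{\xi}{|1+(\delta/R)z|^2}.\tag{9}$$

This is an instance of the classical aggregation of first-order autoregressions [12]. The same identity holds with $z$ replaced by $-z$.

Give $\mathbf A$ a Haar eigenbasis and consider two models.

- In the first, only $c_{20}=\delta$ is nonzero, $\sigma^2=1+\delta$, and the eigenvalues are $\pm(R-\delta/R)$.
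- In the second, $\mathbf c=\mathbf 0$ and $\sigma^2=1$. Independently, each eigenvalue is $\pm R$ with probability $1-\xi$ and $\mp\delta/R$ with probability $\xi$.

In both models, the record is a rotation of $N$ independent scalar series. Switch these series from the first model to the second, one at a time.

At a given step, condition on the spectra of the other $N-1$ series. Only six spectra occur, so some $N'-1\ge(N-1)/6$ of these series have the same spectrum. In particular $N'\ge N/6\ge T$. Whiten in time by their common covariance. This operation commutes with rotations of the nodes.

We are now in the setting of Lemma 3 with $d=1$. By (9), we must compare $P_{\Delta_\xi}$ with $(1-\xi)P_{\Delta_0}+\xi P_{\Delta_1}$, where $\Delta_s=(1-s)\Delta_0+s\Delta_1$. The corresponding signed measure annihilates affine functions, so we may take $q=1$.

All six spectra lie in $[(1+R)^{-2},(1-R)^{-2}]$. Hence $\|\Delta_0\|,\|\Delta_1\|\le1/15$, and $\|\Delta_s\|\le1/3$ for complex $|s|\le2$. By Cauchy's estimate, the coefficient of $s^js'^k$ in $\Psi(\Delta_s,\Delta_{s'})$ has modulus at most $C(T/N)^22^{-j-k}$.

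The signed measure sends $1$ to $0$ and sends $s^j$ to $\xi^j-\xi$ for $j\ge1$, which has modulus at most $\xi$. One step therefore changes the law by at most $C\xi T/N$. All $N$ steps together change it by at most $C\delta T$.

Take $\delta$ to be a small multiple of $1/T$, so that the total variation is at most $1/4$ and $\xi\le1/16$.

The first model satisfies (B3). In the second, with probability at least $1-4\xi\ge3/4$, at most $N/4$ eigenvalues take the small values. On that event each of $\pm R$ occurs at least $N/6$ times, so (B3) holds. Conditioning on the event leaves total variation at most $1/2$. Since $1/(NT)\le T^{-2}$, the proof is complete. $\square$

### 5.3. Directed Graphs

For normal graphs, Lemma 2 recovers $\mathbf c$ from traces of words of length two. We now show that for directed graphs no fixed word length suffices. Fix $q$. In this subsection constants also depend on $q$, and we take $\sigma^2=1$, $a=1$ and $b=z+\delta z^2$, with $0\le\delta\le R/8$. We first allow complex weights.

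#### 5.3.1. Building Blocks

Let $\mathcal K$ consist of the functions $1/(1-\zeta z)$ and $1/(1-\bar\zeta\bar z)$ on the unit circle, where $|\zeta|=R$. A *block* $\theta$ is specified by:

- an integer $1\le j\le q$ and a permutation $\pi\in S_j$;
- functions $e_1,\dots,e_j\in\mathcal K$, with parameters $\zeta_1,\dots,\zeta_j$;
- phases $u_1,\dots,u_j$ of modulus one.

The set $\Theta$ of blocks is compact. A block has $3j$ nodes $p_i,p_i',y_i$. Its matrix $A_{\theta,\delta}$ is defined by the following equations, each with its own independent unit noise:

$$\begin{aligned}p_i&=b(z)\frac{\zeta_i^2}{\zeta_i+\delta}\,p_i+\text{noise},\\ p_i'&=b(z)Rp_i+\text{noise},\\ y_i&=b(z)\big(u_iF_i+F'_{\pi^{-1}(i)}\big)+\text{noise}.\end{aligned}$$

Here $(F_i,F_i')=(Rp_i,\ Rp_i-\zeta_ip_i')$ if $e_i=1/(1-\zeta_iz)$, and the two are interchanged otherwise.

Bounding row and column sums gives $\|A_{\theta,\delta}\|\le5R$. With $H=\mathbf I-b(z)A_{\theta,\delta}$, the matrix $\Delta_{\theta,\delta}(z)=H^{-1}H^{-*}-\mathbf I$ thus has norm at most $1/3$ on the unit circle.

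When $\delta=0$, the signal $Rp_i-\zeta_ip_i'$ equals $R$ times the noise of $p_i$ minus $\zeta_i$ times the noise of $p_i'$. So $F_i$ and $F_i'$ have cross-spectrum $R^2e_i(z)$. The pairs $(p_i,p_i')$ are independent for different $i$. This gives the following property.

**(P)** Every entry of $\Delta_{\theta,0}(z)$ is an affine function of the $u_i$ and $\bar u_i$. The monomial $u_i$ occurs only in row $y_i$. Among the columns $y_1,\dots,y_j$, it occurs only in column $y_{\pi(i)}$, with coefficient $R^2e_i(z)$.

For $1\le k\le q$ and $\tau\in S_k$, define

$$W_\tau(\theta,\delta)(z_1,\dots,z_k)=\sum_{n_1,\dots,n_k}\ \prod_{i=1}^k\Delta_{\theta,\delta}(z_i)_{n_i,n_{\tau(i)}}.$$

This is a product of traces, one for each cycle of $\tau$. Write $W(\theta,\delta)$ for the family of all these functions. Their Fourier coefficients are all the products of traces, of total length at most $q$, of words in the matrices $\Gamma_t-\mathbb 1_{t=0}\mathbf I$, at every lag $t$.

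#### 5.3.2. Exact Matching of the Moments

**Lemma 4.** *Fix a block $\theta_*$ with $j=q$. For all sufficiently small $\delta>0$, there are positive measures $\nu^{(0)},\nu^{(1)}$ on $\Theta$, each of total mass at most $3$ and with mass at least $1$ at $\theta_*$, such that*

$$\int W(\theta,0)\,d\nu^{(0)}=\int W(\theta,\delta)\,d\nu^{(1)}.$$

*Proof.* Let $\mathcal E_k$ be the space of functions $\int e_1(z_1)\cdots e_k(z_k)\,d\nu$, where $\nu$ is a complex measure on $\mathcal K^k$. Its norm is the least total variation $\|\nu\|$ of a representing measure. The unit ball is convex and compact under uniform convergence, so norm bounds are preserved by averaging.

Let $\mathcal V$ be the space of families $V=(V_\tau)$, with $V_\tau\in\mathcal E_k$ for $\tau\in S_k$ and $k\le q$, that satisfy

$$V_{g\tau g^{-1}}(z_{g^{-1}(1)},\dots,z_{g^{-1}(k)})=V_\tau(z_1,\dots,z_k)\qquad(g\in S_k).\tag{10}$$

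Give $\mathcal V$ the maximum of the component norms. Relabeling the summation indices shows that $W(\theta,\delta)$ satisfies (10).

*Step 1: uniformly in $\theta$, we have $\|W(\theta,0)\|\le C$ and $\|W(\theta,\delta)-W(\theta,0)\|\le C\delta$.*

For $t\ge0$, averaging $\zeta^{-t}/(1-\zeta z)$ over $|\zeta|=R$ gives $z^t$. By this and its conjugate, $\|z^t\|_{\mathcal E_1}\le R^{-|t|}$ for all integers $t$. Also, for $t\ge0$,

$$\frac{z^t}{1-\zeta z}=\frac{\zeta^{-t}}{1-\zeta z}-\sum_{l=0}^{t-1}\zeta^{l-t}z^l,\qquad\frac{z^{-t}}{1-\zeta z}=\frac{\zeta^t}{1-\zeta z}+\sum_{l=0}^{t-1}\zeta^lz^{l-t}.$$

So $\|z^te\|_{\mathcal E_1}\le(|t|+1)R^{-|t|}\le(2/R)^{|t|}$ for every $e\in\mathcal K$. Multiplication by $g=\sum_tg_tz^t$ therefore has norm on $\mathcal E_1$ at most

$$\|g\|_*=\sum_t|g_t|(2/R)^{|t|},$$

which is a Banach algebra norm.

The self-loop weights were chosen so that

$$1-\frac{\zeta^2}{\zeta+\delta}\,b(z)=(1-\zeta z)(1-Yz),\qquad Y=-\frac{\delta\zeta}{\zeta+\delta},\qquad|Y|\le\frac{8\delta}7\le\frac R7.$$

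Each column of $H^{-1}$ involves at most one such denominator. Hence each entry of $\Delta_{\theta,\delta}$ is a sum of boundedly many terms $g_\delta(z)/|1-\zeta_iz|^2$. Here $g_\delta$ is a Laurent polynomial of bounded degree, with coefficients polynomial in $\delta$, possibly multiplied by $|1-Y_iz|^{-2}$.

Since $\|Y_iz\|_*\le2/7$, we have $\|g_\delta\|_*\le C$ and $\|g_\delta-g_0\|_*\le C\delta$. Moreover, $|1-\zeta_iz|^{-2}=(e_i+\bar e_i-1)/(1-R^2)$ has bounded norm in $\mathcal E_1$. This proves the two bounds for single entries. They pass to $W$, which consists of finite sums of tensor products of entries.

*Step 2: every $V\in\mathcal V$ equals $\int W(\theta,0)\,d\kappa$ for a complex measure $\kappa$ with $\|\kappa\|\le C\|V\|$.*

Take a block of size $j$ and $\tau\in S_k$ with $k\le j$. Integrate $W_\tau(\theta,0)$ against $\bar u_1\cdots\bar u_j$ over independent uniform phases. By (P), the result is zero if $k<j$.

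If $k=j$, the $i$th factor must supply $u_{g(i)}$ for some permutation $g$, which forces $n_i=y_{g(i)}$. The column indices are a permutation of the row indices, so they too are $y$ nodes. Property (P) then forces $g\tau=\pi g$, and the result is

$$R^{2j}\sum_{g:\ g\tau g^{-1}=\pi}\ \prod_{i=1}^je_{g(i)}(z_i).\tag{11}$$

Suppose $V_\tau=0$ for all $\tau\in S_k$ with $k<j$. For each $\pi\in S_j$, choose a measure $\nu_\pi$ representing $V_\pi$ with least variation. On the blocks with permutation $\pi$, put

$$d\kappa_j=\frac{\bar u_1\cdots\bar u_j}{j!\,R^{2j}}\,du\,d\nu_\pi.$$

By (10) and (11), $\int W(\theta,0)\,d\kappa_j$ agrees with $V$ at all levels $k\le j$. By Step 1, it belongs to $\mathcal V$ and has norm at most $C\|V\|$. Subtract it from $V$ and continue. Doing this for $j=1,\dots,q$ proves the claim.

*Step 3: positivity.* Let $\nu$ be a finite positive measure on $\Theta$. By Steps 1 and 2,

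$$\int\big(W(\theta,\delta)-W(\theta,0)\big)\,d\nu=\int W(\theta,0)\,d\kappa,\qquad\|\kappa\|\le C\delta\|\nu\|.\tag{12}$$

Because $\Delta_{\theta,\delta}(z)$ is Hermitian, the conjugate-linear map $(V_\tau)\mapsto(\overline{V_{\tau^{-1}}})$ fixes every $W(\theta,\delta)$. So (12) also holds for $\bar\kappa$, and we may take $\kappa$ real. Choose $\delta$ with $C\delta\le1/2$.

Let $\nu_0$ be the unit mass at $\theta_*$. Recursively, obtain $\kappa_l$ from $\nu_l$ by (12), and put $\nu_{l+1}=|\kappa_l|$. Then $\|\nu_l\|\le2^{-l}$. Define

$$\nu^{(1)}=\sum_{l\ge0}\nu_l,\qquad\nu^{(0)}=\nu^{(1)}+\sum_{l\ge0}\kappa_l=\nu_0+\sum_{l\ge0}\big(|\kappa_l|+\kappa_l\big).$$

Both measures dominate $\nu_0$ and have mass at most $3$. Summing (12) over $l$ gives the required identity. $\square$

#### 5.3.3. Assembling the Graph

*Proof of Theorem 2.* Take $q=\lceil4/\varepsilon\rceil$, $d=6q$, and $\delta\le\rho$ as in Lemma 4. Divide both measures by $3$, and assign the missing probability to the zero matrix, for which $W=0$.

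Replace each complex entry $x+\mathrm iy$ of a block by $\left(\begin{smallmatrix}x&-y\\y&x\end{smallmatrix}\right)$, and pad with zeros to size $d$. This replacement preserves products, adjoints and norms, so it maps autocovariances to autocovariances. It changes the trace of a word $U$ to $\operatorname{tr}U+\operatorname{tr}U^*$, and $U^*$ is a word of the same length.

We thus have two distributions on real $d$-node systems. The first uses $b=z$ and the matrices $A_{\theta,0}$. The second uses $b=z+\delta z^2$ and the matrices $A_{\theta,\delta}$. Their difference satisfies the hypothesis of Lemma 3 for every $T$.

Note that $n\ge N^\varepsilon\to\infty$. Split the $N$ nodes into groups with sizes between $n/3$ and $n$. In a group of size $n'$, place $\lfloor n'/(2d)\rfloor$ independent systems from the chosen distribution, and leave the remaining nodes without edges. Then conjugate each group by an independent Haar orthogonal matrix. The noise is isotropic, so this only rotates the record.

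Switch the systems from one distribution to the other, one at a time. Every group contains at least $n/6$ white-noise rows before rotation, and $dT\le n/6$ for large $N$. By Lemma 3, each switch changes the law by at most

$$C(T/n)^{(q+1)/2}\le CN^{-2}.$$

There are at most $N$ switches, so the total variation distance is $O(1/N)$.

Assumption (B2) holds because $5R\le L$. It remains to check (B3). The systems cover at least $N/4$ nodes. With probability $1-o(1)$, at least a quarter of them are copies of $\theta_*$, and each copy has at least $d/3$ off-diagonal entries equal to $R$. The quantity in (B3) is invariant under orthogonal conjugation, so on this event it is at least $R^2/48\ge v^2$.

Conditioning on this event defines $\Pi_0$ and $\Pi_1$ and changes the distance by $o(1)$. The claim about estimators follows by thresholding an estimate of $c_{21}$ at $\delta/2$ to form a test between the two models. $\square$

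## 6. CONCLUSION

Under (B1)–(B3) with fixed order and small $v$, the symmetry of the graph governs how many samples the filter of an rCGP requires. On undirected graphs the minimax squared error is of order $1/T^2+1/(NT)$, at any density. On directed graphs of polynomially large degree, no method can estimate the filter consistently with polynomially fewer samples than suffice to estimate the graph first.

We leave open whether the $1/T^2$ term is necessary when $\sigma^2$ is known, and whether the upper bound extends to anisotropic noise or to the higher-degree filters of [2].
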